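# Sharp simulation complexity of variational Bayes for likelihood-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate Bayesian computation the likelihood is the acceptance probability of a simulator, while variational Bayes (VB) needs its logarithm. We determine how many simulations Gaussian VB requires in this setting. We first construct an unbiased gradient estimator for any bounded kernel, including indicators. When the evidence lower bound is strongly concave and the log-likelihood is square integrable, stochastic gradient ascent with this estimator attains an explicit rate, even if the gradient has infinite variance and infinite expected cost. For indicator kernels the rate is locally minimax, model by model, among all adaptive algorithms. We then find the exact exponents of the worst-case cost of accuracy $\epsilon$ for log-concave likelihoods with condition number $\kappa>1$ in dimension $d$. The cost is $\epsilon^{-\max(2,\kappa)+o(1)}$ in fixed dimension and $\exp\{(\frac{\sqrt\kappa}{1+\sqrt\kappa}+o(1))d\}$ in high dimension.

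## 1. Introduction

Given data $y^*$ and a parameter $\theta\in\mathbb R^d$, variational Bayes (VB) replaces the posterior by the member of a tractable family that maximizes the evidence lower bound (ELBO). Suppose that the family is Gaussian and that the posterior is smooth and strongly log-concave. If derivatives of the log-likelihood are available, stochastic gradient methods reach accuracy $\epsilon$ at a cost polynomial in $d$, $1/\epsilon$ and the condition number [6, 11].

In approximate Bayesian computation (ABC), one can only simulate data and compare them with $y^*$. Several VB methods address this situation. Tran et al. [18] insert a likelihood estimate into the logarithm, which changes the objective in general. Ong et al. [13] remove the bias when the summary statistics are Gaussian. He, Xu and Wang [9] remove it without normality by multilevel Monte Carlo (MLMC), and accelerate the inner simulation by randomized quasi-Monte Carlo (RQMC).

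The Monte Carlo theory in [9] concerns one gradient estimate. It needs a strictly positive kernel, which excludes the indicator kernel of standard ABC. It also needs a moment of order above two for the relative likelihood estimate, which can fail even in Gaussian models (see Section 6). The total number of simulations that VB needs is not addressed there. We give two answers to that question.

The first answer is model by model. Let $\ell$ be the likelihood and $q_{\lambda^*}$ the optimal Gaussian. An unbiased stochastic gradient algorithm, stopped after any number $n$ of simulations, has error of order at most
$$
r_n=\mathbb E_{q_{\lambda^*}}\Big[(1+|\theta|^2)\log\Big(1+\frac1{\sqrt{n\ell(\theta)}}\Big)\Big].\tag{1.1}
$$
For indicator kernels, no algorithm improves on this order at both the given model and a nearby alternative (Theorem 4.2). The algorithm is not tuned to $n$ or to the tails of $\ell$. Formula (1.1) covers the rate $n^{-1/2}$, slower powers, and rates slower than every power.

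The second answer concerns the worst case over log-concave likelihoods with condition number $\kappa$ (Theorem 5.1). In fixed dimension the cost is $\epsilon^{-\max(2,\kappa)+o(1)}$, so there is a transition at $\kappa=2$. In high dimension there is a sharp threshold at
$$
e^{c_\kappa d}\ \text{ simulations},\qquad c_\kappa=\frac{\sqrt\kappa}{1+\sqrt\kappa}.
$$
With any smaller exponent, the worst-case error has the same order as that of a fixed guess. With any larger exponent, it is exponentially small.

Our estimator combines inverse binomial sampling [4, 14] with random truncation [12, 16]. This combination also appears in Chayti et al. [3], in optimization from noisy comparisons. What matters here is a particular truncation law with infinite mean, under which the squared estimate is bounded by a multiple of its own cost on every run. Allocations of simulations based on pilot estimates of the likelihood are studied in [8, 14]; ours needs no pilot. Our lower bounds use the Hellinger two-point method [5], and the model-by-model notion of optimality follows Cai and Low [2]. Park et al. [15] prove query lower bounds for Gaussian VB with exact derivatives, also by altering a target in a Gaussian tail.

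Section 2 describes the computational model. Section 3 develops the estimator, and Section 4 analyzes the resulting VB algorithm. Section 5 treats dimension and conditioning. Section 6 gives examples, and Section 7 concludes.

## 2. Variational Bayes with a simulated likelihood

As in [9], the likelihood is an expectation over the output $x\sim p(x|\theta)$ of a simulator:
$$
\ell(\theta)=p(y^*|\theta)=\mathbb E[f(x;y^*)\mid\theta]>0 .
$$
We assume $0\le f\le1$. Any kernel with a known bound can be rescaled to this form without changing the posterior. We *accept* a simulation with probability $f(x;y^*)$, so $\ell(\theta)$ is the acceptance probability.

The variational family is $q_\lambda=N(\mu,S^2)$ with $\lambda=(\mu,S)$. The matrix $S$ is positive definite and ranges over either symmetric or diagonal matrices. All results hold for both choices. We write $|\lambda|^2=|\mu|^2+\|S\|_F^2$, $z=S^{-1}(\theta-\mu)$, and $\mathbb E_\lambda$ for expectation under $q_\lambda$. With prior $p(\theta)$, the ELBO is
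$$
L(\lambda)=\mathbb E_\lambda[\log\ell(\theta)]+L_0(\lambda),\qquad L_0(\lambda)=\mathbb E_\lambda[\log p(\theta)-\log q_\lambda(\theta)].
$$
The term $L_0$ requires no simulation, and we treat its gradient as known. The gradient of the first term is $\int q_\lambda s_\lambda\log\ell$, with score function
$$
s_\lambda(\theta)=\big(S^{-1}z,\ \mathcal P[S^{-1}(zz^\top-I_d)]\big),\qquad |s_\lambda(\theta)|\le2\sqrt d\,\|S^{-1}\|_{\rm op}(1+|z|^2).\tag{2.1}
$$
Here $\mathcal P$ is the orthogonal projection onto symmetric or diagonal matrices.

An *algorithm with budget $n$* calls the simulator at most $n$ times. It sees each entire output, and may choose each $\theta$ using earlier outputs and its own randomness. This includes methods that fit surrogate likelihoods. All our lower bounds use the following form of Le Cam's lemma.

**Lemma 2.1.** *Let two simulators have target vectors $a$ and $a'$. Suppose that at every $\theta$ their output laws $P_\theta,P'_\theta$ have Hellinger affinity $\int\sqrt{dP_\theta\,dP'_\theta}\ge1-1/(8n)$. Then, under one of them, any algorithm with budget $n$ has error at least $|a-a'|/2$ with probability at least $1/4$.*

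*Proof.* Condition on the algorithm's randomness and integrate out the outputs from last to first. The two laws of the transcript have affinity at least $(1-1/(8n))^n\ge7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$. The events of error less than $|a-a'|/2$ for the two targets are disjoint, so they cannot both have probability above $3/4$ under their respective laws. ∎

## 3. Unbiased estimation at square-root cost

### 3.1. The log-likelihood at one point

Fix $\theta$. Draw $K=\lfloor U^{-2}\rfloor$ with $U$ uniform on $(0,1)$, so that $\mathbb P(K\ge k)=k^{-1/2}$. Simulate until the first acceptance or until $K$ simulations have been made. Let $N$ be the number of simulations and $J$ the number of rejections, and set
$$
Z=\sum_{k=1}^Jk^{-1/2}.\tag{3.1}
$$
For the analysis with budget $n$, we also define
$$
\tilde Z=\sum_{k=1}^{\min(J,n)}k^{-1/2},\qquad\tilde N=\min(N,n+1),\qquad\omega_n(\theta)=\log\big(1+(n\ell(\theta))^{-1/2}\big).
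$$
Replacing $(Z,N)$ by $(\tilde Z,\tilde N)$ does not alter a run that fits within the budget. A run that exceeds the budget still exceeds it.

**Lemma 3.1.** *On every run, $Z^2\le4N$ and $\tilde Z^2\le4\tilde N$. Moreover,*
$$
\mathbb EZ=-\log\ell,\qquad\ell^{-1/2}\le\mathbb EN\le\sqrt{\pi/\ell},
$$
$$
0\le-\log\ell-\mathbb E\tilde Z\le2\omega_n,\qquad\mathbb E\tilde N\le3\sqrt n\,\omega_n.
$$

*Proof.* The pathwise bounds follow from $J\le N$ and $\sum_{k\le j}k^{-1/2}\le2\sqrt j$. Since $\mathbb P(J\ge k)=k^{-1/2}(1-\ell)^k$, we have $\mathbb EZ=\sum_k(1-\ell)^k/k=-\log\ell$. The terms omitted from $\mathbb E\tilde Z$ sum to at most
$$
\int_{n\ell}^\infty\frac{e^{-u}}u\,du\le\int_{n\ell}^\infty\frac{du}{u(1+u)}=\log\Big(1+\frac1{n\ell}\Big)\le2\omega_n.
$$
Using $k^{-1/2}=\frac2{\sqrt\pi}\int_0^\infty e^{-ku^2}du$, we get
$$
\mathbb EN=\sum_{k\ge1}k^{-1/2}(1-\ell)^{k-1}=\frac2{\sqrt\pi}\int_0^\infty\frac{du}{e^{u^2}-1+\ell}\le\frac2{\sqrt\pi}\int_0^\infty\frac{du}{u^2+\ell}=\sqrt{\pi/\ell}.
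$$
The sum also equals $\ell^{-1}\mathbb E[T^{-1/2}]$ for a geometric variable $T$ with mean $1/\ell$, so Jensen's inequality gives the lower bound. Finally, $\mathbb E\tilde N\le\sum_{k\le n+1}k^{-1/2}\le2\sqrt{n+1}-1\le2\sqrt n$. Hence $\mathbb E\tilde N\le2\sqrt n\min\{1,(n\ell)^{-1/2}\}\le(2/\log2)\sqrt n\,\omega_n$. ∎

### 3.2. Nested expectations

The intractable parts of the ELBO and its gradient both have the form
$$
\mathcal I(g)=\int g(\theta)\log\ell(\theta)\,d\theta,\qquad g:\mathbb R^d\to\mathbb R^k.
$$
Choose $w\ge|g|$ with $0<W=\int w<\infty$ and $\int w|\log\ell|<\infty$. Draw $\theta$ from $w/W$, compute (3.1), and put
$$
X=-W\frac{g(\theta)}{w(\theta)}Z.
$$
By Lemma 3.1,
$$
\mathbb EX=\mathcal I(g),\qquad\mathbb E|X|^2\cdot\mathbb EN\le4\pi\Big(\int w\,\ell^{-1/2}\Big)^2.\tag{3.2}
$$
The next theorem does not need the last integral to be finite. Write $\mathcal E_n(w)=\int w\,\omega_n$.

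**Theorem 3.2.** *Generate independent copies of $X$ until $n$ simulations have been used. Let $\hat{\mathcal I}_n$ be the average of the completed copies, or zero if there are none. For all $n\ge1$ and $\delta\in(0,1)$,*
$$
\mathbb P\big(|\hat{\mathcal I}_n-\mathcal I(g)|>26\,\mathcal E_n(w)/\delta\big)\le\delta.
$$

*Proof.* By scaling, assume $W=1$, and write $\mathcal E=\mathcal E_n(w)$. We may replace each $(X_i,N_i)$ by its truncated version $(\tilde X_i,\tilde N_i)$. Lemma 3.1 gives
$$
|\mathbb E\tilde X-\mathcal I(g)|\le2\mathcal E,\qquad\mathbb E\tilde N\le3\sqrt n\,\mathcal E,\qquad\mathbb E|\tilde X|^2\le12\sqrt n\,\mathcal E.
$$
Let $m=\lfloor\delta\sqrt n/(6\mathcal E)\rfloor$. If $m=0$, then $|\tilde X|\le2\sqrt n$ bounds the error by $4\sqrt n+2\mathcal E\le26\mathcal E/\delta$.

Otherwise $m\ge\delta\sqrt n/(12\mathcal E)$. By Markov's inequality, fewer than $m$ copies are completed with probability at most $m\mathbb E\tilde N/n\le\delta/2$. Sample means form a reverse martingale, so Doob's inequality gives
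$$
\mathbb P\Big(\sup_{t\ge m}\Big|\frac1t\sum_{i\le t}\tilde X_i-\mathbb E\tilde X\Big|>\frac{17\mathcal E}\delta\Big)\le\frac{12\sqrt n\,\mathcal E}{m}\cdot\frac{\delta^2}{289\,\mathcal E^2}\le\frac\delta2.
$$
Outside these two events the error is at most $17\mathcal E/\delta+2\mathcal E$. ∎

### 3.3. A matching lower bound

**Theorem 3.3.** *Let $f$ be an indicator and $\ell\le1/2$. For every $n$ there is a simulator whose likelihood $\ell'$ satisfies $0\le\log(\ell'/\ell)\le2\omega_n$, such that Lemma 2.1 applies to the pair and*
$$
|\mathcal I'(g)-\mathcal I(g)|\ge\frac{\mathcal E_n(|g|)}{8k},\qquad\mathcal I'(g)=\int g\log\ell'.
$$

*Proof.* One of the $2k$ signed coordinate vectors $u$ satisfies $\int(u\cdot g)_+\omega_n\ge\mathcal E_n(|g|)/(2k)$. Write $\ell=\sin^2\varphi$ with $0<\varphi\le\pi/4$, and let $\eta=1/(2\sqrt n)$. On $\{u\cdot g>0\}$, change the acceptance probability to $\ell'=\sin^2(\varphi+\eta)$. Keep the conditional laws of $x$ given acceptance and given rejection, and leave the simulator unchanged elsewhere.

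The affinity is at least $\cos\eta\ge1-1/(8n)$. Since $\cos(\pi/4+1/2)>1/4$, on the modified set we have
$$
\sqrt\ell+\eta/4\le\sqrt{\ell'}\le\sqrt\ell+\eta.
$$
Concavity of the logarithm gives $\omega_n/4\le\log(\ell'/\ell)\le2\omega_n$ there. Integrating against $u\cdot g$ finishes the proof. ∎

This determines when the goal of [9], an unbiased estimator with finite variance and finite expected cost, can be met.

**Corollary 3.4.** *Under the conditions of Theorem 3.3, the following are equivalent.*

*(a) Some estimator of $\mathcal I(g)$ is unbiased, with uniformly bounded variance and expected cost, over all simulators with likelihood at least $\ell$.*

*(b) $\int|g|\,\ell^{-1/2}<\infty$.*

*Proof.* If (b) holds, use $X$ with $w=|g|$. Conversely, let $v$ and $c$ bound the variance and expected cost in (a). Average $m=\lfloor n/(10c)\rfloor$ copies, aborting after $n$ simulations. By the Markov and Chebyshev inequalities, the error is at most $\sqrt{10v/m}$ with probability at least $4/5$. Theorem 3.3 and Lemma 2.1 force $\mathcal E_n(|g|)\le16k\sqrt{10v/m}$. Since $\sqrt n\,\omega_n\uparrow\ell^{-1/2}$, we obtain $\int|g|\ell^{-1/2}\le160k\sqrt{vc}$. ∎

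## 4. Stochastic gradient ascent in the Gaussian variational family

Condition (b) may hold at the optimum and fail along the optimization path. It may also fail everywhere. We now analyze the optimization without it, under the following assumption.

**Assumption A.** The set $\Lambda$ of variational parameters is compact and convex. On $\Lambda$, the ELBO is $\alpha$-strongly concave and $\mathbb E_\lambda[(\log\ell(\theta))^2+(\log p(\theta))^2]\le M$.

Strong concavity holds for strongly log-concave posteriors [7], and near any nondegenerate local maximum. Let $\lambda^*$ maximize $L$ on $\Lambda$, let $D$ be the diameter of $\Lambda$, and let $\Pi_\Lambda$ be the projection onto $\Lambda$.

> **Algorithm 1. Unbiased VB with square-root truncation**
>
> Choose $\lambda_0\in\Lambda$. For $t=1,2,\dots$, with $\lambda_{t-1}=(\mu,S)$:
>
> (a) Draw $z_t$ from the density proportional to $(1+|z|^2)e^{-|z|^2/2}$, and set $\theta_t=\mu+Sz_t$.
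>
> (b) Compute $Z_t$ at $\theta_t$ by (3.1), using $N_t$ simulations.
>
> (c) Set $G_t=\nabla L_0(\lambda_{t-1})-\dfrac{1+d}{1+|z_t|^2}\,s_{\lambda_{t-1}}(\theta_t)Z_t$.
>
> (d) Set $\lambda_t=\Pi_\Lambda(\lambda_{t-1}+\rho_tG_t)$, where $\rho_t=2/(\alpha(t+1))$.
>
> After $n$ simulations, return the last completed iterate $\hat\lambda_n$.

The law in step (a) is a mixture. With probability $1/(1+d)$ it is standard normal. Otherwise its direction is uniform and $|z|^2\sim\chi^2_{d+2}$. Each $G_t$ is conditionally unbiased for $\nabla L(\lambda_{t-1})$.

In this section, $c$ and $C$ denote positive constants depending only on $d,\Lambda,M,\alpha$. The $\mu$-component of $s_\lambda$ has norm at least $c|z|$, and $\langle s_\lambda,(0,S)\rangle=|z|^2-d$. Together with (2.1), this gives, uniformly on $\Lambda$,
$$
|s_\lambda(\theta)|\asymp1+|z|^2\asymp1+|\theta|^2.\tag{4.1}
$$
Also $|\nabla^2_\lambda q_\lambda|\le C(1+|z|^2)^2q_\lambda$. The ratio $q_{\lambda'}/q_\lambda$ has bounded moments of any fixed order for $\lambda'$ near $\lambda$. Hölder's inequality therefore justifies differentiating $\mathbb E_\lambda h$ under the integral for $h\in L^{3/2}(q_\lambda)$. In particular, the first two derivatives of $L$ and $L_0$ are bounded by $C$.

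Put $\Phi_n(\lambda)=\mathbb E_\lambda[(1+|\theta|^2)\omega_n]$. The rate (1.1) is $r_n=\Phi_n(\lambda^*)$, and it tends to zero by dominated convergence. The ratio $\Phi_n(\lambda)/r_n$ can grow like a power of $n$. The next lemma shows that the excess is nevertheless small compared with the squared distance to the optimum.

**Lemma 4.1.** *For all $\lambda\in\Lambda$,*
$$
\Phi_n(\lambda)\le Cr_n+\eta_n|\lambda-\lambda^*|^2,\qquad\text{where }\eta_n=Cr_n^{\,c}.
$$

*Proof.* Let $h=(1+|\theta|^2)\omega_n$. Since $\omega_n\le\log2+\frac12|\log\ell|$, Hölder's inequality gives $\|h\|_{L^{3/2}(q_\lambda)}\le B/e$ for a constant $B$. Thus $u(\lambda)=\log(B/\Phi_n(\lambda))\ge1$.

Split $\nabla\Phi_n=\mathbb E_\lambda[hs_\lambda]$ according to whether $|z|^2\le R$. Using $\mathbb P(|z|^2>R)\le Ce^{-R/4}$, we obtain
$$
|\nabla\Phi_n|\le C(1+R)\Phi_n+C\|h\|_{3/2}\,\|1+|z|^2\|_6\,\mathbb P(|z|^2>R)^{1/6}\le C(1+R)\Phi_n+Ce^{-R/24}.
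$$
The choice $R=24u$ gives $|\nabla\Phi_n|\le Cu\Phi_n$, that is, $|\nabla\log u|\le C$. With $\Delta=|\lambda-\lambda^*|$ and $u_*=u(\lambda^*)$, it follows that $u(\lambda)\ge u_*e^{-C\Delta}$.

If $\Delta\le1/u_*$, then $u(\lambda)\ge u_*-C$, so $\Phi_n(\lambda)\le e^Cr_n$. Otherwise, with $c_0=e^{-CD}$,
$$
\Phi_n(\lambda)\le Be^{-c_0u_*}\le Bu_*^2e^{-c_0u_*}\Delta^2\le Cr_n^{c_0/2}\Delta^2.\qquad∎
$$

**Theorem 4.2.** *Suppose that Assumption A holds.*

*(i) For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta,d,\Lambda,M,\alpha$, such that Algorithm 1 satisfies*
$$
\mathbb P(|\hat\lambda_n-\lambda^*|>C_\delta r_n)\le\delta\quad\text{for every }n\ge1.
$$

*(ii) Suppose also that $f$ is an indicator, $\ell\le1/2$, and $\lambda^*$ is interior to $\Lambda$. For all large $n$ there is a second simulator, satisfying Assumption A with $\alpha/2$ in place of $\alpha$, with the following property. Under one of the two simulators, any algorithm with budget $n$ misses the maximizer of the ELBO by at least $cr_n$ with probability at least $1/4$.*

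*Proof.* (i) Since $\Lambda$ is bounded, we may assume that $r_n$ is below a small constant depending on $\delta,d,\Lambda,M,\alpha$. Run the algorithm indefinitely with $(\tilde Z_t,\tilde N_t)$ in place of $(Z_t,N_t)$. Call its gradients $\tilde G_t$ and its filtration $\mathcal F_t$. Put
$$
\tau=\max\Big\{t:\sum_{i\le t}\tilde N_i\le n\Big\},\qquad\Delta_t=|\lambda_t-\lambda^*|.
$$
The original algorithm returns exactly $\lambda_\tau$. Moreover, $\tau+1$ is a stopping time, and $\sum_{i\le\tau+1}\tilde N_i\le3n$. Lemma 3.1 and (4.1) give $|\tilde G_t|^2\le C\tilde N_t$ and
$$
|\mathbb E[\tilde G_t|\mathcal F_{t-1}]-\nabla L(\lambda_{t-1})|\le C\Phi_n(\lambda_{t-1}),\qquad\mathbb E[\tilde N_t|\mathcal F_{t-1}]\le C\sqrt n\,\Phi_n(\lambda_{t-1}).\tag{4.2}
$$

*Step 1: the error after $t$ iterations.* By Lemma 4.1 and the smallness of $r_n$, the bias in (4.2) is at most $C_1r_n+\alpha\Delta_{t-1}/4$. Let $\varrho=4C_1r_n/\alpha$. When $\Delta_{t-1}\ge\varrho$, strong concavity yields
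$$
\langle\mathbb E[\tilde G_t|\mathcal F_{t-1}],\lambda_{t-1}-\lambda^*\rangle\le-\tfrac\alpha2\Delta_{t-1}^2.
$$
The function $Y(\lambda)=(|\lambda-\lambda^*|-\varrho)_+^2$ is the squared distance to a ball. Its gradient is $2$-Lipschitz, and projection onto $\Lambda$ does not increase it. Writing $Y_t=Y(\lambda_t)$, we get
$$
\mathbb E[Y_t|\mathcal F_{t-1}]\le(1-\alpha\rho_t)Y_{t-1}+\rho_t^2\,\mathbb E[|\tilde G_t|^2|\mathcal F_{t-1}]\le\frac{t-1}{t+1}Y_{t-1}+\frac{C_2\,\mathbb E[\tilde N_t|\mathcal F_{t-1}]}{(t+1)^2}.
$$
Multiply by $t(t+1)$, a weighting familiar from [10]. It follows that
$$
t(t+1)Y_t+C_2\Big(3n-\sum_{i\le t}\tilde N_i\Big),
$$
stopped at $\tau+1$, is a nonnegative supermartingale starting from $3C_2n$. Set $A=\sqrt{6C_2/\delta}$. By the maximal inequality, with probability at least $1-\delta/2$,
$$
\Delta_t\le b_t:=\min\{D,\ \varrho+A\sqrt n/t\}\quad\text{for all }0\le t\le\tau+1,\tag{4.3}
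$$
where $b_0=D$.

*Step 2: the number of completed iterations.* If (4.3) holds and $\tau<m$, then
$$
\sum_{t=1}^m\tilde N_t\,\mathbf 1\{\Delta_{t-1}\le b_{t-1}\}>n.
$$
By (4.2) and Lemma 4.1, this sum has expectation at most $C\sqrt n\,(mr_n+\eta_n\sum_{t<m}b_t^2)$. Comparison with an integral gives
$$
\sum_{t<m}b_t^2\le2m\varrho^2+D^2+4DA\sqrt n.
$$
Markov's inequality now shows that
$$
\mathbb P\big((4.3)\text{ holds and }\tau<m\big)\le C\big(mr_n/\sqrt n+(1+A)\eta_n\big).
$$
Take $m=\lfloor c_1\delta\sqrt n/r_n\rfloor$ with $c_1$ small. As $r_n$ is small, this probability is at most $\delta/2$, and $m\ge c_1\delta\sqrt n/(2r_n)$. So with probability at least $1-\delta$, we have $\Delta_\tau\le\varrho+A\sqrt n/m\le C_\delta r_n$.

(ii) Apply Theorem 3.3 with $g=q_{\lambda^*}s_{\lambda^*}$. Let $L'$ be the new ELBO and $\lambda'$ its maximizer on $\Lambda$. Since $\ell\le\ell'\le1$, the moment bound is preserved. With norms taken under $q_\lambda$,
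$$
|\nabla^2(L'-L)(\lambda)|\le C\|\omega_n\|_{4/3}\le C\|\omega_n\|_1^{1/2}\|\omega_n\|_2^{1/2}\le C\,\Phi_n(\lambda)^{1/2}.
$$
This tends to zero uniformly by Lemma 4.1, so $L'$ is $\alpha/2$-strongly concave for large $n$.

Since $\nabla L(\lambda^*)=0$, Theorem 3.3 and (4.1) give $|\nabla L'(\lambda^*)|\ge cr_n$. If $\lambda'$ is interior, then $\nabla L'(\lambda')=0$, and the Hessian bound gives $|\lambda'-\lambda^*|\ge cr_n$. If $\lambda'$ is on the boundary, the same holds for large $n$ because $r_n\to0$. Lemma 2.1 completes the proof. ∎

By monotone convergence, $r_n=O(n^{-1/2})$ exactly when $\mathbb E_{\lambda^*}[(1+|\theta|^2)\ell^{-1/2}]<\infty$. Only the optimum enters this condition.

## 5. Dimension and condition number

We now take a flat prior and fix $\kappa>1$. Let $\mathcal C_{d,\kappa}$ be the class of simulators for which $V=-\log\ell\ge0$ satisfies
$$
V-\tfrac12|\theta|^2\ \text{ and }\ \tfrac\kappa2|\theta|^2-V\ \text{ are convex},\qquad V(0)\le2.
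$$
The last condition supplies a point with constant acceptance probability, so the costs below do not come from a search for the mode. Let $\lambda^*$ be the unconstrained maximizer of the ELBO. Define $N^*(d,\epsilon)$ as the least budget with which some algorithm achieves $\mathbb P(|\hat\lambda-\lambda^*|\le\epsilon)\ge9/10$ throughout $\mathcal C_{d,\kappa}$. Put
$$
c_\kappa=\frac{\sqrt\kappa}{1+\sqrt\kappa},\qquad\bar\kappa=\max(2,\kappa).
$$
In this section, $c$ and $C$ depend only on $\kappa$.

**Theorem 5.1.**

*(i) For all $d\ge1$ and $0<\epsilon\le1$,*
$$
\log N^*(d,\epsilon)\le\Big(\sqrt{c_\kappa d}+\sqrt{\bar\kappa\log(1/\epsilon)}+C\sqrt{\log(2d)}\Big)^2.
$$

*(ii) As $\epsilon\to0$, uniformly in $d$,*
$$
\log N^*(d,\epsilon)\ge(1-o(1))\big(c_\kappa d+\bar\kappa\log(1/\epsilon)\big).
$$

*(iii) If $d\to\infty$ and $\epsilon=o(\sqrt d)$, then $\log N^*(d,\epsilon)\ge(c_\kappa-o(1))d$.*

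*Consequently $N^*=\epsilon^{-\bar\kappa+o(1)}$ for fixed $d$. If $d\to\infty$ with $\epsilon\ge e^{-o(d)}$ and $\epsilon=o(\sqrt d)$, then $N^*=e^{(c_\kappa+o(1))d}$.*

We use two standard facts [1]. If $h$ is $B$-Lipschitz and $z$ is standard normal, then $\operatorname{Var}h(z)\le B^2$, and $\mathbb P(h(z)>\mathbb Eh(z)+x)\le e^{-x^2/(2B^2)}$ for $x\ge0$.

### 5.1. The upper bound

The algorithm must avoid Gaussians under which acceptances are much rarer than $e^{-c_\kappa d}$. It starts from a narrow Gaussian and gradually increases the weight of the entropy. For $0<\beta\le1$, define
$$
F_\beta(\lambda)=\mathbb E_\lambda V-\beta\log\det S.
$$
Up to a constant, $F_1=-L$. Since $\mathbb E|\mu+Sz|^2=|\lambda|^2$, the curvature bounds on $V$ pass to $\mathbb E_\lambda V$ (see also [7]). Hence the eigenvalues of $\nabla^2F_\beta$ lie in
$$
[\,1,\ \kappa+\beta\|S^{-1}\|_{\rm op}^2\,].\tag{5.1}
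$$
Let $\lambda^*_\beta=(\mu_\beta,S_\beta)$ be the unique minimizer of $F_\beta$, and let $\theta_{\min}$ minimize $V$.

**Lemma 5.2.** *We have $(\beta/\kappa)I_d\preceq S_\beta^2\preceq\beta I_d$ and $\mathbb E_{\lambda^*_\beta}V-V(\theta_{\min})\le c_\kappa\beta d$.*

*Proof.* Let $v$ be a unit eigenvector of $S_\beta$ with eigenvalue $s$, taken to be a coordinate vector in the diagonal family. Stationarity in the direction $(0,vv^\top)$ and Gaussian integration by parts give
$$
s^2\,\mathbb E[v^\top\nabla^2V\,v]=\beta.\tag{5.2}
$$
This proves the first claim.

Next, for a unit vector $e$ let $u(x)=V(\theta_{\min}+xe)-V(\theta_{\min})$. On $[0,r]$ we have both $u'(x)\le\kappa x$ and $u'(x)\le u'(r)-(r-x)$. Integrate the first bound up to $(1-c_\kappa)r$ and the second from there to $r$. This gives
$$
u(r)\le c_\kappa ru'(r)+\tfrac{r^2}2\big(\kappa(1-c_\kappa)^2-c_\kappa^2\big)=c_\kappa ru'(r).
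$$
Thus $V(\theta)-V(\theta_{\min})\le c_\kappa\langle\nabla V(\theta),\theta-\theta_{\min}\rangle$, which can also be derived from the interpolation inequality of [17]. Stationarity in $\mu$ gives $\mathbb E\nabla V=0$. Stationarity in the direction $(0,S_\beta)$ gives $\mathbb E\langle\nabla V,\theta-\mu_\beta\rangle=\beta d$. Taking expectations proves the second claim. ∎

For $1/d\le\beta\le1$, these minimizers lie in the convex set
$$
\Lambda_0=\{(\mu,S):(\kappa d)^{-1/2}I_d\preceq S\preceq I_d\}.
$$

**Lemma 5.3.** *Let $m=\sqrt{c_\kappa d}+\sqrt2+2\sqrt{2\kappa}$. Suppose that $\lambda\in\Lambda_0$ and $|\lambda-\lambda^*_\beta|\le4$ for some $\beta\le1$. If $y\ge2$ and $\log n\ge(m+y)^2$, then*
$$
\mathbb E_\lambda[(1+|z|^2)\omega_n]\le Cd^2y^4e^{-y^2/\bar\kappa}.
$$

*Proof.* Smoothness and $V\ge0$ imply $|\nabla V|^2\le2\kappa V$, so $\sqrt V$ is $\sqrt{\kappa/2}$-Lipschitz. Lemma 5.2 and Minkowski's inequality give
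$$
\mathbb E_\lambda\sqrt V\le(\mathbb E_\lambda V)^{1/2}\le\sqrt{2+c_\kappa d}+4\sqrt{\kappa/2}\le m.
$$
Put $X=(\sqrt V-m)_+$. Since $S\preceq I_d$, Gaussian concentration shows that $X^2$ is stochastically dominated by an exponential variable with mean $\bar\kappa$. By the Cauchy–Schwarz inequality, $V\le(m+X)^2\le(m+y)(m+X^2/y)$. Hence
$$
V-\log n\le\frac{m+y}y(X^2-y^2).
$$
For $0<a\le1/2$, the inequality $\log(1+x)\le x^{2a}/(2a)$ gives
$$
\omega_n\le\frac{(n\ell)^{-a}}{2a}.\tag{5.3}
$$
Take $k=y^2$, $b=(1-2/k)/\bar\kappa$ and $a=by/(m+y)$. Then
$$
\omega_n\le C\sqrt d\,e^{-y^2/\bar\kappa}e^{bX^2}.
$$
With $k'=k/(k-1)$, we have $\mathbb Ee^{bk'X^2}\le(1-bk'\bar\kappa)^{-1}=k-1$. Also $\|1+|z|^2\|_k\le3dk$. Hölder's inequality completes the proof. ∎

*Proof of Theorem 5.1(i).* Let $\gamma=1/(2\kappa d)$ and $\beta_j=\min(1,1/d+j\gamma^2)$. Start at $\lambda_0=(0,d^{-1/2}I_d)$ and iterate
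$$
\lambda_{j+1}=\Pi_{\Lambda_0}\big(\lambda_j-\gamma\,\widehat{\nabla F}_{\beta_j}(\lambda_j)\big).
$$
Suppose for now that each gradient error is at most $\epsilon/2$, and let $e_j=|\lambda_j-\lambda^*_{\beta_j}|$.

Strong convexity and $V(0)\le2$ give $|\theta_{\min}|\le2$. Strong convexity and Lemma 5.2 give $|\lambda^*_{1/d}-(\theta_{\min},0)|^2\le2$. Thus $e_0\le\sqrt5+\sqrt2<4$. For $\beta,\beta'\in[1/d,1]$,
$$
|\lambda^*_\beta-\lambda^*_{\beta'}|\le|\nabla F_{\beta'}(\lambda^*_\beta)|=|\beta-\beta'|\,\|S_\beta^{-1}\|_F\le\sqrt\kappa\,d\,|\beta-\beta'|.
$$
By (5.1), an exact projected gradient step is a $(1-\gamma)$-contraction on $\Lambda_0$. Therefore
$$
e_{j+1}\le(1-\gamma)e_j+\frac{\gamma\epsilon}2+\frac\gamma2\mathbf 1\{\beta_j<1\}.
$$
It follows that $e_j\le4$ throughout, and that the distance to $\lambda^*$ is at most $\epsilon$ after $j_*=\lceil\gamma^{-2}\rceil+\lceil\gamma^{-1}\log(8/\epsilon)\rceil$ steps.

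Estimate each gradient by Theorem 3.2, with $g=q_\lambda s_\lambda$, $w=2\sqrt\kappa\,d(1+|z|^2)q_\lambda$ and $\delta=1/(10j_*)$. Use the budget $n=\lceil e^{(m+y)^2}\rceil$, where
$$
x=C_1\sqrt{\log(2d)},\qquad y=\sqrt{\bar\kappa\log(1/\epsilon)}+x.
$$
Then $j_*\le Cd^2y^2$ and $y^2\ge\bar\kappa\log(1/\epsilon)+xy$. Whenever $e_j\le4$, Lemma 5.3 shows that, with conditional probability at least $1-\delta$, the gradient error is at most
$$
Cd^5y^6e^{-xy/\bar\kappa}\,\epsilon.
$$
Since $xy\ge x^2/2+xy/2$, this is at most $\epsilon/2$ if $C_1$ is large enough. Induction and a union bound give success probability at least $9/10$. For large $C_1$ we also have $2j_*\le e^{xy}$, so the total cost satisfies $\log(j_*n)\le(m+y+x)^2$. ∎

### 5.2. The lower bounds

We build a likelihood that nearly attains the bound of Lemma 5.2 in $d-1$ coordinates and has nearly the steepest allowed tail in the remaining one. We then perturb it only where acceptances are rare.

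*Proof of Theorem 5.1(ii) and (iii).* Fix a small $\xi>0$, with $a=1+\xi<b=\kappa-\xi$. Put
$$
c'=\frac{\sqrt b}{\sqrt a+\sqrt b},\qquad r^2=\frac{d-1}{\sqrt{ab}}.
$$
Note that $c'\to c_\kappa$ as $\xi\to0$. Choose $R_0$ with $\kappa\,\mathbb P(|z_1|>R_0)\le\xi$. Writing $\theta=(\theta_1,\theta')$, define $V_0(\theta)=1+v(\theta_1)+\phi(|\theta'|)$, where
$$
v(x)=\tfrac a2x^2+\tfrac{b-a}2(|x|-R_0)_+^2,\qquad\phi(x)=\tfrac b2x^2-\tfrac{b-a}2\big(x-(1-c')r\big)_+^2.
$$
The curvature of $V_0$ lies between $a$ and $b$. Direct substitution gives
$$
r\phi'(r)=d-1,\qquad\phi(r)=c'(d-1).\tag{5.4}
$$

*The optimal Gaussian.* Let $\lambda^\circ$ be the optimum for $V_0$. By symmetry and uniqueness, $\lambda^\circ=(0,\operatorname{diag}(\sigma_1,\sigma,\dots,\sigma))$. Lemma 5.2 gives $\sigma_1,\sigma\le1$, and (5.2) then gives $\sigma_1^{-2}\le1+2\xi$.

The function $\psi(x)=\sqrt{x\phi'(x)}$ has derivative between $\kappa^{-1/2}$ and $\kappa$. Under $q_{\lambda^\circ}$, the variable $Y=\psi(|\theta'|)$ therefore has variance at most $\kappa^2$. Stationarity in $\sigma$ gives $\mathbb EY^2=d-1=\psi(r)^2$, so $\mathbb EY\ge\psi(r)-\kappa$. By Chebyshev's inequality, $Y\ge\psi(r)-3\kappa$ with probability at least $3/4$. Thus
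$$
q_{\lambda^\circ}\big(|\theta'|\ge r-3\kappa^{3/2}\big)\ge3/4.\tag{5.5}
$$

*Perturbations.* Let $h\ge0$ have $h(0)=0$ and a $\xi$-Lipschitz gradient. The Bernoulli simulators with likelihoods $\ell_0=e^{-V_0}$ and $\ell_1=e^{-V_0-h}$ both belong to $\mathcal C_{d,\kappa}$. Their optima lie in $\{S\succeq\kappa^{-1/2}I_d\}$, where (5.1) bounds the Hessian by $2\kappa$. The optima are therefore at least $\Gamma/(2\kappa)$ apart, where $\Gamma$ is the norm of $\nabla_\lambda\mathbb E_\lambda h$ at $\lambda^\circ$. One minus the affinity is at most
$$
\frac{(\ell_0-\ell_1)^2}{2\ell_0(1-\ell_0)}\le\ell_0\min(1,h)^2.
$$
By Lemma 2.1,
$$
\Gamma>4\kappa\epsilon\quad\Longrightarrow\quad N^*(d,\epsilon)\ge\Big(8\sup_\theta e^{-V_0}\min(1,h)^2\Big)^{-1}.\tag{5.6}
$$

*Part (ii).* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $R'=r-3\kappa^{3/2}-1$. Set $\zeta(\theta')=\chi(|\theta'|-R')$ if $R'\ge1$, and $\zeta\equiv1$ otherwise. In the latter case $d\le C$. In both cases the gradient and the Hessian operator norm of $\zeta$ are bounded independently of $d$. By (5.4), (5.5) and convexity of $\phi$,
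$$
\mathbb E_{\lambda^\circ}\zeta\ge3/4,\qquad\phi(|\theta'|)\ge c'd-C\sqrt d\quad\text{wherever }\zeta>0.
$$
Take $h=\eta\,\chi(\theta_1-R)\zeta(\theta')$ with $R\ge0$. This is admissible for $0<\eta\le\eta_0$, where $\eta_0$ depends on $\xi$ but not on $d$ or $R$. Differentiating in $\mu_1$ gives
$$
\Gamma\ge\eta\,\mathbb E\chi'(\theta_1-R)\,\mathbb E\zeta\ge\frac\eta4\,e^{-(1+2\xi)(R+1)^2/2}.
$$
If the last expression equals $5\kappa\epsilon$, then (5.6) and $v(x)\ge\frac b2(|x|-R_0)_+^2$ yield
$$
\log N^*\ge c'd-C\sqrt d+2\log(1/\eta)+\tfrac b2(R-R_0)_+^2.
$$
For small $\epsilon$ there are two choices. One is $R=0$ with $\eta$ a constant multiple of $\epsilon$. The other is $\eta=\eta_0$ with $R^2\sim2\log(1/\epsilon)/(1+2\xi)$. Together they give
$$
\log N^*\ge c'd-C\sqrt d+\Big(\max\Big\{2,\frac{\kappa-\xi}{1+2\xi}\Big\}-o(1)\Big)\log\frac1\epsilon,
$$
where $o(1)$ does not depend on $d$. Since $C\sqrt d\le\xi d+C^2/\xi$ and $\xi$ is arbitrary, (ii) follows.

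*Part (iii).* Take $h=\frac\xi2(|\theta'|-(1-\xi)r)_+^2$. Differentiate in the direction $(0,\operatorname{diag}(0,\sigma,\dots,\sigma))$, whose norm is at most $\sqrt d$. By (5.5), for large $d$,
$$
\Gamma\ge\frac\xi{\sqrt d}\,\mathbb E_{\lambda^\circ}\big[|\theta'|\,(|\theta'|-(1-\xi)r)_+\big]\ge c\,\xi^2\sqrt d>4\kappa\epsilon.
$$
Wherever $h>0$, convexity and (5.4) give $V_0\ge\phi(r)-\xi r\phi'(r)=(c'-\xi)(d-1)$. Apply (5.6) and let $\xi\to0$. ∎

**Remark 5.4 (RQMC and common random numbers).** Part (iii), and part (ii) with $\kappa$ in place of $\bar\kappa$, remain true if the algorithm also chooses the seed $u\in[0,1)$ of each simulation. Let simulator $i$ accept when
$$
\big(u-U\mathbf 1\{h(\theta)>0\}\big)\bmod1<\ell_i(\theta),
$$
where $U$ is a hidden uniform shift. Consider the run in which every call in $\{h>0\}$ is answered by a rejection. Its calls do not depend on $U$. Both true runs agree with it except with probability at most $n\sup_{h>0}\ell_0$. If this quantity is at most $1/2$, then for some fixed shift the two outputs coincide with probability at least $1/2$, and the algorithm fails on one simulator. These simulators are discontinuous, so the remark does not limit RQMC for smooth ones.

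## 6. Examples

### 6.1. Gaussian likelihoods

Let $\ell(\theta)\propto\exp(-\theta^\top H\theta/2)$ and $q=N(0,S^2)$, and let $\nu$ be the largest eigenvalue of $SHS$. Then $q(\ell\le t)=t^{1/\nu+o(1)}$ as $t\to0$. By (5.3) and the bound $\omega_n\ge(\log2)\min\{1,(n\ell)^{-1/2}\}$,
$$
\mathbb E_q[(1+|\theta|^2)\omega_n]=n^{-1/\max(2,\nu)+o(1)}.
$$
With a flat prior, the full-covariance optimum has $\nu=1$ and $r_n\asymp n^{-1/2}$. Untruncated inverse binomial sampling already has infinite expected cost there, because $\mathbb E_q[1/\ell]=\infty$.

The mean-field optimum has $S^{-2}=\operatorname{diag}(H)$. If $H$ has unit diagonal and all other entries equal to $\rho\in(0,1)$, then $\nu=1+(d-1)\rho$. For $\rho=1/2$ and $d=19$, the rate is $n^{-1/10+o(1)}$. Restricting the variational family can thus make the optimization far more expensive.

### 6.2. Inner sample sizes chosen in advance

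At a fixed $q$, nested Monte Carlo and the Monte Carlo version of the estimator in [9] choose the inner sample size independently of $\theta$ and of the outputs. With expected cost $n$, they make $n\,q(E)$ calls on average in any set $E$.

Take an indicator kernel in Section 6.1, and double $\ell$ on $E=\{\ell\le t\}$. The ELBO changes by $q(E)\log2$, while the two transcripts can be coupled to differ with probability at most $nt\,q(E)$. Taking $t=n^{-\nu/(\nu+1)-o(1)}$ shows that no processing of these simulations estimates both ELBOs faster than $n^{-1/(\nu+1)+o(1)}$. For $\nu>1$, Theorem 3.2 improves the cost from $\epsilon^{-(\nu+1)+o(1)}$ to $\epsilon^{-\max(2,\nu)+o(1)}$.

### 6.3. The toy model of He, Xu and Wang

The first experiment in [9] has four $N(\theta,1)$ observations, $y^*=0$, a standard normal prior and a Gaussian kernel of variance $0.1$. Hence
$$
\ell(\theta)\propto e^{-2\theta^2/1.1},\qquad\frac{\mathbb E[f^2|\theta]}{\ell(\theta)^2}\propto\exp\Big\{4\theta^2\Big(\frac1{1.1}-\frac1{2.1}\Big)\Big\}.
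$$
The ratio is not integrable under the starting distribution $N(0,1)$, so the moment condition of [9] fails there. Our gradient estimator also has infinite expected cost at that point, since $\nu=40/11>2$. At the optimum, however, $\nu=40/51$. Theorem 4.2 therefore gives error $O_{\mathbb P}(n^{-1/2})$ from this starting point, on any compact convex $\Lambda$ containing it and the optimum.

### 6.4. Light tails

Suppose that Assumption A holds, $\ell$ is continuous, and $-\log\ell(\theta)\asymp|\theta|^k$ at infinity for some $k>2$. Splitting (1.1) at $\ell=n^{-1/2}$ and using Hölder's inequality, we find
$$
(\log2)\,q_{\lambda^*}(\ell\le1/n)\le r_n\le Cn^{-1/4}+C\,q_{\lambda^*}(\ell\le n^{-1/2})^{1/3}.
$$
Hence $\log(1/r_n)\asymp(\log n)^{2/k}$. Algorithm 1 attains this subpolynomial rate without modification, and it is optimal under the conditions of Theorem 4.2(ii).

## 7. Concluding remarks

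Unbiased gradients are enough for rate-optimal likelihood-free VB, and neither finite variance nor finite expected cost is needed. The pathwise bound $Z^2\le4N$ takes their place, because it lets the simulation budget control the accumulated gradient noise. For log-concave likelihoods, the same estimator attains the optimal exponent $\max(2,\kappa)$ in the accuracy and the optimal exponent $\sqrt\kappa/(1+\sqrt\kappa)$ in the dimension.

Some questions remain. When $d$ and $\log(1/\epsilon)$ are comparable, Theorem 5.1 determines $\log N^*$ only within a factor $2+o(1)$. The model-by-model lower bound is proved for indicator kernels, and smooth kernels or differentiable simulators may carry more information. Finally, we have assumed a bounded kernel with fixed bandwidth, so the target is the ABC posterior and unbounded importance weights are not covered.

## References

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

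[2] T. T. Cai and M. G. Low, A framework for estimation of convex functions, *Statist. Sinica* 25 (2015), 423–456.

[3] E. M. Chayti, T. El Bakkali and O. Saadi, Nonsmooth nonconvex optimization from noisy comparisons: unbiased gap estimation and the price of preference feedback, arXiv:2602.05622, 2026.

[4] M. H. DeGroot, Unbiased sequential estimation for binomial populations, *Ann. Math. Statist.* 30 (1959), 80–101.

[5] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, *Ann. Statist.* 19 (1991), 633–667.

[6] J. Domke, G. Garrigos and R. Gower, Provable convergence guarantees for black-box variational inference, *NeurIPS*, 2023.

[7] J. Domke, Provable smoothness guarantees for black-box variational inference, *ICML*, 2020.

[8] A. Forrow and R. E. Baker, Measuring the accuracy of likelihood-free inference, arXiv:2112.08096, 2021.

[9] Z. He, Z. Xu and X. Wang, Unbiased MLMC-based variational Bayes for likelihood-free inference, arXiv:2109.12728, 2021.

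[10] S. Lacoste-Julien, M. Schmidt and F. Bach, A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method, arXiv:1212.2002, 2012.

[11] M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet, Variational inference via Wasserstein gradient flows, *NeurIPS*, 2022.

[12] D. McLeish, A general method for debiasing a Monte Carlo estimator, *Monte Carlo Methods Appl.* 17 (2011), 301–315.

[13] V. M. H. Ong, D. J. Nott, M.-N. Tran, S. A. Sisson and C. C. Drovandi, Variational Bayes with synthetic likelihood, *Stat. Comput.* 28 (2018), 971–988.

[14] B. van Opheusden, L. Acerbi and W. J. Ma, Unbiased and efficient log-likelihood estimation with inverse binomial sampling, *PLoS Comput. Biol.* 16 (2020), e1008483.

[15] J. R. Park, U. Jang and Y. Chen, Acceleration and its limits in Gaussian variational inference, arXiv:2610.21020, 2026.

[16] C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, *Oper. Res.* 63 (2015), 1026–1043.

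[17] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017), 307–345.

[18] M.-N. Tran, D. J. Nott and R. Kohn, Variational Bayes with intractable likelihood, *J. Comput. Graph. Statist.* 26 (2017), 873–882.
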